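# Explaining Decision Trees under Domain Theories: A Short Proof of the Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Audemard, Lagniez, Marquis and Szczepanski determined the complexity of eight explanation problems for decision trees under five assumptions on the domain theory. We give a short, self-contained proof of their whole classification. All the polynomial-time results come from one deletion loop. For Krom theories, a pigeonhole argument shows that running this loop once per leaf finds every subset-minimal contrastive explanation. All the lower bounds in the classification come from two constructions whose contrastive explanations can be written down exactly.

## 1 Introduction

**Motivations** The decision of a classifier $f$ on an instance $\boldsymbol{x}$ can be explained in two ways. An *abductive explanation* names characteristics of $\boldsymbol{x}$ that force the decision [Ignatiev *et al.*, 2019]. A *contrastive explanation* names characteristics whose change reverses it [Ignatiev *et al.*, 2020]. When the conditions tested by $f$ depend on one another, only the instances satisfying a *domain theory* $\Sigma$ should count [Gorji and Rubin, 2022].

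For example, suppose that a car rental agency tests $p$ (age at least 18), $q$ (age at least 25) and $r$ (deposit paid), so that $\Sigma=\overline{q}\vee p$. Its decision tree has two accepting paths, $q$ and $\overline{q}\wedge p\wedge r$. Carol is 17, has paid no deposit, and is rejected. To follow the first path she must change at least $\{p,q\}$, and to follow the second she must change $\{p,r\}$. These are her subset-minimal contrastive explanations. Her subset-minimal abductive explanations are the minimal sets meeting both, namely $\{p\}$ and $\{q,r\}$. Here each path has a *least* feasible change. This is always so when the clauses of $\Sigma$ are binary, and it can fail when they are ternary.

**Contributions** We give a simpler proof of the main result of [Audemard *et al.*, 2023], referred to below as the original paper.

**Theorem 1.** *Given a decision tree $f$, a theory $\Sigma$ and a model $\boldsymbol{x}$ of $\Sigma$, deriving explanations for $\boldsymbol{x}$ has the complexity shown in Table 1.*

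| Explanations to derive | $\Sigma$ valid | any $\Sigma$ | $\Sigma$ tractable | $\Sigma$ Horn | $\Sigma$ Krom |
|---|:-:|:-:|:-:|:-:|:-:|
| 1. Abductive, one subset-minimal | √ | + | √ | √ | √ |
| 2. Abductive, all subset-minimal | × | × | × | × | × |
| 3. Abductive, one minimum-size | + | + | + | + | + |
| 4. Abductive, all minimum-size | × | × | × | × | × |
| 5. Contrastive, one subset-minimal | √ | + | √ | √ | √ |
| 6. Contrastive, all subset-minimal | √ | × | × | × | √ |
| 7. Contrastive, one minimum-size | √ | + | + | + | √ |
| 8. Contrastive, all minimum-size | √ | × | × | × | √ |

Table 1: √ stands for polynomial time, + for NP-hard, and × for unconditionally impossible in polynomial time.

We also recover the refinements of the original paper concerning stumps, pure Horn theories and categorical attributes. The proof is simpler in three respects.

- **One algorithm replaces three.** The original paper uses a greedy algorithm for abductive explanations, a model built from entailed literals for Krom theories, and a two-stage lexicographic optimization for contrastive explanations (its Propositions 4–6). We need only the greedy loop.
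- **One identity replaces four arguments.** Its Propositions 1, 2 and 7, and the Horn case of its Proposition 3, are all read off equation (3) below.
- **No result about explanations is imported.** The original paper takes rows 2–4 from the literature. Here one short construction gives all three.

The tools are known, and the contribution is the economy with which they are combined. Hitting-set duality goes back to [Reiter, 1987]. It was stated for explanations in [Ignatiev *et al.*, 2020] and under constraints in [Yu *et al.*, 2022]. The deletion loop is classical [Chinneck and Dravnieks, 1991]. It is applied to both kinds of explanation in [Huang *et al.*, 2021] and, under constraints, in [Cooper and Marques-Silva, 2021]. Leaf-by-leaf satisfiability tests appear in the original paper and in [Carbonnel *et al.*, 2023]. Our pigeonhole step is the closure of binary clauses under majority [Schaefer, 1978]. The constructions are credited where they occur.

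Our comparisons refer to the manuscript version of the original paper. We have not examined the proofs in its later conference version [Audemard *et al.*, 2024].

## 2 Preliminaries

**Classification** An *instance* $\boldsymbol{x}$ assigns 0 or 1 to each of $n$ Boolean variables. A *decision tree* $f$ is a binary tree whose internal nodes test variables, each at most once per path, and whose leaves are labelled 0 or 1. The value $f(\boldsymbol{x})$ is the label of the leaf that $\boldsymbol{x}$ reaches. A *stump* has one internal node.

**Boolean functions** A *term* is a set of literals, read as a conjunction. The instances reaching a leaf are the models of its *path term*, which records the outcomes of the tests leading to it.

Let $t_{\boldsymbol{x}}$ be the set of the $n$ literals true in $\boldsymbol{x}$. For $c\subseteq t_{\boldsymbol{x}}$, let $\boldsymbol{x}_c$ be obtained from $\boldsymbol{x}$ by flipping the variables occurring in $c$. Every instance is $\boldsymbol{x}_c$ for exactly one $c$, and for every $t\subseteq t_{\boldsymbol{x}}$,

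$$\boldsymbol{x}_c\models t\iff c\cap t=\varnothing. \tag{1}$$

For the all-ones instance $\mathbf{1}$, the set $t_{\mathbf 1}$ consists of all the variables, and $\mathbf{1}_c$ has its zeros exactly on $c$.

A CNF formula is *Krom* if each clause has at most two literals. It is *Horn* (resp. *pure Horn*) if each clause has at most (resp. exactly) one positive literal. A class of theories is *tractable* if $\Sigma\models\delta$ can be decided in polynomial time for $\Sigma$ in the class and $\delta$ a clause. Equivalently, the satisfiability of $\Sigma\wedge t$ can be decided in polynomial time for $t$ a term. In the "tractable" column of Table 1, upper bounds concern every such class and lower bounds concern some such class.

We use only the following outside results.

- Deciding CNF satisfiability is NP-hard [Cook, 1971]. So is finding a minimum *vertex cover* of a graph, that is, a smallest set of vertices meeting every edge [Karp, 1972].
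- Satisfiability is decidable in polynomial time for Krom formulae [Aspvall *et al.*, 1979] and for Horn formulae [Dowling and Gallier, 1984]. Both classes are closed under adding unit clauses, so both are tractable.

Finally, $M_m$ denotes the graph made of $m$ disjoint edges. It has $2^m$ minimum vertex covers, obtained by choosing one end of each edge.

## 3 Explanations

An input consists of a decision tree $f$, a propositional theory $\Sigma$ and an instance $\boldsymbol{x}\models\Sigma$.

**Definition 1.**

- *A set $t\subseteq t_{\boldsymbol{x}}$ is an* abductive explanation *if $f$ takes the value $f(\boldsymbol{x})$ on every model of $\Sigma\wedge t$.*
- *A set $c\subseteq t_{\boldsymbol{x}}$ is a* contrastive explanation *if $\boldsymbol{x}_c\models\Sigma$ and $f(\boldsymbol{x}_c)\neq f(\boldsymbol{x})$.*

We write $\mathrm{Abd}$ and $\mathrm{Con}$ for these two families. A member of a family is *subset-minimal* if it contains no other member, and *minimum-size* if no member has fewer elements. The second property implies the first. An algorithm asked for a member of an empty family must report that there is none.

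By definition, $t$ fails to be abductive exactly when $\boldsymbol{x}_c\models t$ for some $c\in\mathrm{Con}$. So (1) gives

$$t\in\mathrm{Abd}\iff t\text{ meets every member of }\mathrm{Con}. \tag{2}$$

When $\Sigma$ is valid, the results of Table 1 have the following sources.

- For abductive explanations, a subset-minimal one is easy to find [Izza *et al.*, 2020] and a minimum-size one is NP-hard to find [Barceló *et al.*, 2020]. The minimum-size ones can be too many to list [Audemard *et al.*, 2021].
- For contrastive explanations, each leaf yields at most one that is subset-minimal, and these can all be listed in polynomial time [Audemard *et al.*, 2021; Huang *et al.*, 2021].

We assume none of these results. For the lower bounds we use a tree that recognizes an explicit list of instances, a device found in the hardness proofs of [Ordyniak *et al.*, 2024].

**Proposition 1.** *Even when $\Sigma$ is the empty CNF formula, finding a minimum-size abductive explanation is NP-hard, and a tree with $2m$ variables and $O(m^2)$ nodes can have $2^m$ such explanations for one instance.*

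*Proof.* Given a graph $(V,E)$, take $V$ as the set of variables and $\boldsymbol{x}=\mathbf{1}$. The tree $f$ reads the variables in a fixed order. It returns 1 as soon as the values read agree with none of the instances $\mathbf{1}_e$ ($e\in E$), and returns 0 if it has read one of them in full. Each internal node lies on the path of some $\mathbf{1}_e$, so there are at most $|V||E|$ of them, and $f$ can be built in polynomial time.

We have $f(\mathbf 1)=1$ and $\mathrm{Con}=E$. By (2), $\mathrm{Abd}$ is the family of vertex covers. This proves NP-hardness, and the graph $M_m$ gives the count. □

## 4 The Impact of Domain Theories

**$\Sigma$ is any theory** We use a construction from the original paper. Given a CNF formula $\alpha$ over $V$, obtain $\Sigma$ by adding the same new variable $z$ to every clause. Let $f$ be the stump computing $z$, and let $\boldsymbol{x}=\mathbf{1}$. Then $\boldsymbol{x}\models\Sigma\wedge f$ and $\Sigma\wedge\overline{f}\equiv\alpha\wedge\overline{z}$, so

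$$\mathrm{Con}=\bigl\{\,\{z\}\cup c\ :\ c\subseteq V,\ \mathbf{1}_c\models\alpha\,\bigr\}. \tag{3}$$

**Proposition 2.** *For CNF theories and stumps, it is NP-hard to find a contrastive explanation, subset-minimal or not, and it is NP-hard to find a subset-minimal abductive explanation.*

*Proof.* By (3), $\alpha$ is unsatisfiable exactly when $\mathrm{Con}$ is empty. By (2), in that case $\varnothing$ is the only subset-minimal abductive explanation, and otherwise $\varnothing$ is not abductive. Solving either problem therefore decides whether $\alpha$ is satisfiable. □

This also excludes listing the subset-minimal abductive explanations in output-polynomial time, unless P = NP. One could run such an algorithm for the time allowed for the output $\{\varnothing\}$ and check whether it halts with that output.

**Proposition 3.** *For pure Horn theories and stumps, finding a minimum-size contrastive explanation is NP-hard. There can be $2^m$ such explanations with $2m+1$ variables and $m$ clauses.*

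*Proof.* Given a graph $(V,E)$, take $\alpha=\bigwedge_{\{u,v\}\in E}(\overline{u}\vee\overline{v})$. The clauses $\overline{u}\vee\overline{v}\vee z$ of $\Sigma$ are pure Horn. By (3), $\mathrm{Con}$ consists of the vertex covers, each with $z$ added. This proves NP-hardness, and $M_m$ gives the count. □

The next refinement is not needed for Table 1. The example is that of the original paper.

**Proposition 4.** *If $\Sigma$ encodes $m$ categorical attributes with at least three values each, there can be $2^m$ or more minimum-size contrastive explanations.*

*Proof.* There is one variable per attribute-value pair, and $\Sigma$ says that each attribute has exactly one value. Let $\boldsymbol{x}$ give every attribute its first value. Let $f$ be the chain of $m$ tests that returns 1 exactly when some attribute has its first value. The models of $\Sigma\wedge\overline f$ move every attribute to another value. There are at least $2^m$ of them, and each differs from $\boldsymbol{x}$ on exactly $2m$ variables. □

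**$\Sigma$ is a tractable theory** Let $\Gamma$ be the set of path terms of the leaves whose label differs from $f(\boldsymbol{x})$. Grouping contrastive explanations by the leaf they lead to gives

$$\mathrm{Con}=\bigcup_{\gamma\in\Gamma}\mathrm{Con}_\gamma,\qquad\text{where }\ \mathrm{Con}_\gamma=\{c\subseteq t_{\boldsymbol{x}}:\boldsymbol{x}_c\models\Sigma\wedge\gamma\}.$$

**Proposition 5.** *Let $\Sigma$ be tractable and let $\mathcal{D}$ be any of the families $\mathrm{Con}_\gamma$, $\mathrm{Con}$ and $\mathrm{Abd}$. In polynomial time one can find a subset-minimal member of $\mathcal{D}$ or report that $\mathcal{D}$ is empty.*

*Proof.* We can test in polynomial time whether a set $s\subseteq t_{\boldsymbol{x}}$ contains a member of $\mathcal{D}$:

- for $\mathrm{Con}_\gamma$, by (1), test whether $\Sigma\wedge\gamma\wedge(t_{\boldsymbol{x}}\setminus s)$ is satisfiable;
- for $\mathrm{Con}$, try each $\gamma\in\Gamma$;
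- for $\mathrm{Abd}$, by (2), test that $t_{\boldsymbol{x}}\setminus s$ contains no member of $\mathrm{Con}$.

Start with $s=t_{\boldsymbol{x}}$. If the test fails, $\mathcal{D}$ is empty. Otherwise visit each literal once, and delete it from $s$ if what remains still contains a member of $\mathcal{D}$.

The final $s$ contains a member of $\mathcal{D}$. No member contained in $s$ can omit a literal of $s$, since that literal would have been deleted when visited. So $s$ is itself a subset-minimal member. □

For Krom theories, running this loop once per leaf misses nothing.

**Proposition 6.** *If $\Sigma$ is Krom, there are at most $|\Gamma|$ subset-minimal contrastive explanations. They can be listed in polynomial time, and so can the minimum-size ones.*

*Proof.* Let $a,b\in\mathrm{Con}_\gamma$. The instance $\boldsymbol{x}_{a\cap b}$ differs from $\boldsymbol{x}$ exactly where both $\boldsymbol{x}_a$ and $\boldsymbol{x}_b$ do, so it is the coordinatewise majority of $\boldsymbol{x},\boldsymbol{x}_a,\boldsymbol{x}_b$. It therefore satisfies every literal true in two of these three instances. Every literal of $\gamma$ is of this kind. So is some literal of each clause of $\Sigma$, because all three instances satisfy the clause and it has at most two literals. Hence $a\cap b\in\mathrm{Con}_\gamma$.

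Being closed under intersection, each nonempty $\mathrm{Con}_\gamma$ has a least member $c_\gamma$, which Proposition 5 finds. Every $c_\gamma$ belongs to $\mathrm{Con}$, and every member of $\mathrm{Con}$ contains some $c_\gamma$. So the subset-minimal (resp. minimum-size) members of $\mathrm{Con}$ are those of the list $(c_\gamma)$, and pairwise comparisons extract them. □

It remains to fill in the table.

*Proof of Theorem 1.* A valid theory can be replaced by the empty CNF formula, which is both Horn and Krom, and these two classes are tractable. Algorithms pass to smaller classes and lower bounds to larger ones. Moreover, $2^m$ minimum-size explanations for an input of size polynomial in $m$ rule out listing either the minimum-size or the subset-minimal ones in polynomial time. Thus rows 1 and 5 follow from Propositions 2 and 5, rows 2–4 from Proposition 1, and rows 6–8 from Propositions 3 and 6. □

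## 5 Conclusion

The classification of Audemard, Lagniez, Marquis and Szczepanski follows from studying the single family $\mathrm{Con}$. Its lower bounds hold because $\mathrm{Con}$ can encode the edges of a graph, the vertex covers of a graph, or the models of a CNF formula. Its upper bounds hold because a tractable theory lets us test whether a set contains a member of $\mathrm{Con}$, or of one of its parts $\mathrm{Con}_\gamma$. Krom theories stand apart because, among three models of a binary clause, two must satisfy the same literal. Proposition 3 shows that clauses of length three already destroy the resulting bound of one subset-minimal contrastive explanation per leaf.

## References

[Aspvall *et al.*, 1979] B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8:121–123, 1979.

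[Audemard *et al.*, 2021] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. On the explanatory power of decision trees. *CoRR*, abs/2108.05266, 2021.

[Audemard *et al.*, 2023] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski. Deriving explanations for decision trees: The impact of domain theories. Manuscript, c. 2023.

[Audemard *et al.*, 2024] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski. Deriving provably correct explanations for decision trees: The impact of domain theories. In *Proc. of IJCAI'24*, pages 3688–3696, 2024.

[Barceló *et al.*, 2020] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *Proc. of NeurIPS'20*, 2020.

[Carbonnel *et al.*, 2023] C. Carbonnel, M. C. Cooper, and J. Marques-Silva. Tractable explaining of multivariate decision trees. In *Proc. of KR'23*, 2023.

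[Chinneck and Dravnieks, 1991] J. W. Chinneck and E. W. Dravnieks. Locating minimal infeasible constraint sets in linear programs. *ORSA Journal on Computing*, 3(2):157–168, 1991.

[Cook, 1971] S. A. Cook. The complexity of theorem-proving procedures. In *Proc. of STOC'71*, pages 151–158, 1971.

[Cooper and Marques-Silva, 2021] M. C. Cooper and J. Marques-Silva. On the tractability of explaining decisions of classifiers. In *Proc. of CP'21*, pages 21:1–21:18, 2021.

[Dowling and Gallier, 1984] W. F. Dowling and J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

[Gorji and Rubin, 2022] N. Gorji and S. Rubin. Sufficient reasons for classifier decisions in the presence of domain constraints. In *Proc. of AAAI'22*, pages 5660–5667, 2022.

[Huang *et al.*, 2021] X. Huang, Y. Izza, A. Ignatiev, and J. Marques-Silva. On efficiently explaining graph-based classifiers. In *Proc. of KR'21*, pages 356–367, 2021.

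[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*, pages 1511–1519, 2019.

[Ignatiev *et al.*, 2020] A. Ignatiev, N. Narodytska, N. Asher, and J. Marques-Silva. From contrastive to abductive explanations and back again. In *Proc. of AIxIA'20*, pages 335–355, 2020.

[Izza *et al.*, 2020] Y. Izza, A. Ignatiev, and J. Marques-Silva. On explaining decision trees. *CoRR*, abs/2010.11034, 2020.

[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[Ordyniak *et al.*, 2024] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: A parameterized complexity analysis. In *Proc. of KR'24*, 2024. Full version: *CoRR*, abs/2407.15780.

[Reiter, 1987] R. Reiter. A theory of diagnosis from first principles. *Artificial Intelligence*, 32(1):57–95, 1987.

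[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. of STOC'78*, pages 216–226, 1978.

[Yu *et al.*, 2022] J. Yu, A. Ignatiev, P. J. Stuckey, N. Narodytska, and J. Marques-Silva. Eliminating the impossible, whatever remains must be true. *CoRR*, abs/2206.09551, 2022.
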